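# A threshold in the two-machine cross-docking problem with k successors per operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization for unit operations on two machines, where each of the $n$ operations of the first machine precedes exactly $k\ge3$ of the $m$ operations of the second. The problem has a threshold at $m/n=(k+1)/3$. Put $\Delta=(k+1)n-3m$. If $\Delta\le0$, the second machine need not be idle for more than two time units. For fixed $k$, large $n$ and $\sqrt n\log n\le\Delta\le n/2$, its unavoidable idle time has order $\Delta^2/(n\log(n/\Delta))$ in the worst case, and a polynomial algorithm meets this bound. The problem is polynomially solvable when $\Delta\le c\sqrt n$ for a constant $c$. For fixed $k$ and $\varepsilon>0$ it is NP-hard when $\Delta\le\varepsilon n$, and it has no polynomial algorithm for $\Delta\le n^{1/2+\varepsilon}$ unless NP $\subseteq$ BPP.

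**Keywords:** cross-docking, schedule, partial order, idle time, threshold, computational complexity.

## Introduction

At a cross-dock, goods pass from inbound trucks to customer orders without going into storage. Suppose that one crew unloads $n$ trucks and another assembles $m$ orders. An order has to wait until every truck carrying a part of it has been unloaded. The aim is to finish the last order as early as possible.

In scheduling terms, the crews are two machines, and the precedence constraints form a bipartite graph directed from the first machine to the second. We study the case of unit durations, $F2|p_j=1,CD|C_{\max}$. The quantity $C_{\max}-m$ is the idle time of the second machine, including its initial wait.

The problem is strongly NP-hard [1], and its approximability is studied in [2]. It can also be stated as budget minimization under precedence constraints. In that form it is polynomially solvable on trees and bipartite permutation graphs [3], and on series-parallel and convex bipartite orders [4].

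Romanova [5] treated a case defined by degrees alone. Let $D_k$ be the class of instances in which every truck serves exactly $k$ orders. She proved that $D_2$ is polynomially solvable, and that its optimum exceeds the larger machine load by at most two. Her bound for a greedy algorithm on general graphs, when applied to $D_k$, allows an idle time of about $n-m/k$.

We ask how many orders per truck are needed for $D_k$ to keep the two properties of $D_2$: bounded idle time and polynomial solvability. For both, the answer is $(k+1)/3$ (for the second, provided P $\ne$ NP). For $k=2$ this is just the point at which the two loads are equal, so the threshold is not visible in $D_2$. We also describe the transition. If $k\ge3$ is fixed and $m/n=(k+1)/3-\varepsilon$ with a small fixed $\varepsilon>0$, the worst-case idle time has order $\varepsilon^2n/\log(1/\varepsilon)$. Polynomial solvability persists when $O(\sqrt n)$ orders are missing. We have not found this question in the literature.

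Several tools come from elsewhere. The passage from a triple system to the graph left by a set of chosen vertices is used by Alon and Feige [6] to find small dense subsystems. The idea of saving a logarithm by repeatedly seeding large components, and the first-moment bound that matches it, come from the work of Feige, Krivelevich and Reichman [7] on contagious sets in random graphs. Lemma 4 below obtains such a saving in an arbitrary hypergraph with edges of size at most three. The search in Section 3 follows Tamaki [8] and Nagamochi [9].

## 1. Problem statement

The operations of $V_1=\{A_1,\dots,A_n\}$ run on machine $M_1$, and those of $V_2=\{B_1,\dots,B_m\}$ on machine $M_2$. Each takes one time unit without interruption, and a machine handles one operation at a time. Operation $B_j$ can start only when its set of predecessors $T_j\subseteq V_1$, which may be empty, is complete. Let $d_i$ be the number of successors of $A_i$. We assume $d_i\ge1$. The least possible makespan is $C^*_{\max}$. Put
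$$\Delta=\sum_{i=1}^n\max\{3,d_i+1\}-3m,\qquad \Delta_+=\max\{\Delta,0\}.$$
In $D_k$ with $k\ge2$ we have $\Delta=(k+1)n-3m$. Logarithms are to base 2.

We regard an instance as a hypergraph with vertex set $V_1$ and hyperedges $T_1,\dots,T_m$. Repeated hyperedges are allowed throughout. For a vertex set $X$ of any hypergraph, let $\rho(X)$ be the number of hyperedges contained in $X$, and put
$$f(X)=|X|-\rho(X).$$
A *chain* is a sequence of vertex sets, each obtained from the previous one by adding a vertex. Its *height* is the largest value of $f$ on its sets. Let $w$ be the least height of a chain from $\emptyset$ to the whole vertex set.

We may run $M_1$ without idle time and let $M_2$ take its operations as they become ready. A schedule is then given by a chain $\emptyset=X_0\subset\dots\subset X_n=V_1$. Exactly $m-\rho(X_{t-1})$ operations of $M_2$ become ready at time $t$ or later. So the makespan is the maximum of $m$ and the numbers
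$$t+m-\rho(X_{t-1})=m+1+f(X_{t-1}),\qquad 1\le t\le n.$$
Since $f(X_n)\le f(X_{n-1})$, a chain of height $h$ gives makespan $m+\max\{0,h+1\}$. In particular,
$$C^*_{\max}=m+\max\{0,w+1\}.\tag{1}$$

Section 2 gives two approximate algorithms and examples on which the bound for the second is attained in order of magnitude. Section 3 gives the exact algorithm, and Section 4 the hardness results.

## 2. Approximate algorithms

For a vertex set $X$, define a multigraph $F(X)$ on the vertices outside $X$. It has an edge $T\setminus X$ for each hyperedge $T$ with $|T\setminus X|=2$. Two parallel edges count as a cycle. The idea of the first algorithm is that going round a cycle of $F(X)$ releases at least as many operations as it uses.

*Algorithm $Cl$.* Put $X=\emptyset$. While $X\ne V_1$, perform the first applicable step.

*Step 1.* If some hyperedge has exactly one vertex outside $X$, add this vertex to $X$.

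*Step 2.* If $F(X)$ has a cycle, add its vertices in cyclic order.

*Step 3.* Add any vertex.

There are at most $n$ iterations, each taking linear time. Call $X$ *closed* if neither Step 1 nor Step 2 applies. In that case $F(X)$ is a forest, and we count its isolated vertices as trees.

**Lemma 1.** *In any hypergraph, Steps 1 and 2, applied to $X$ for as long as possible, give a chain of height at most $f(X)+1$. The chain ends at the least closed set $\langle X\rangle$ containing $X$, and $f(\langle X\rangle)\le f(X)$. A closed set containing $X$ contains every component of $F(X)$ that it meets.*

**Proof.** Step 1 does not increase $f$. In Step 2 the first vertex raises $f$ by at most one. Each later vertex completes a hyperedge, and the last completes two. This gives both inequalities.

Let $Y\supseteq X$ be closed. Every edge of $F(X)$ has both or neither of its ends in $Y$, which proves the last assertion. A cycle of $F(X)$ cannot lie outside $Y$, so it lies inside $Y$. A vertex added by Step 1 also lies in $Y$. Thus the process never leaves $Y$. △

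**Lemma 2.** *Let $X\ne V_1$ be closed. Let $N$ be the number of trees of $F(X)$, and $q$ the number of indices $j$ with $|T_j\setminus X|\ge4$. Then*
$$N+q\le\Delta-3f(X).$$

**Proof.** Put $n'=n-|X|$ and $m'=m-\rho(X)$. None of the $m'$ nonempty sets $T_j\setminus X$ has size one, and exactly $n'-N$ have size two. Counting incidences gives
$$\sum_{A_i\notin X}d_i\ge3m'-(n'-N)+q.$$
By the definition of $\Delta$, we have $\sum_{A_i\notin X}(d_i+1)\le\Delta+3m-3|X|$. Hence $N+q\le\Delta+3(m-m')-3|X|=\Delta-3f(X)$. △

**Theorem 1.** *On every instance, Algorithm $Cl$ gives a schedule with*
$$C_{\max}\le m+2+\lceil\Delta_+/3\rceil.$$
*In particular, $C_{\max}\le m+2$ in $D_k$ whenever $k\ge2$ and $m\ge(k+1)n/3$.*

**Proof.** Step 3 is applied only to closed sets $X\ne V_1$. For these, Lemma 2 gives $3f(X)\le\Delta-1$, so $f\le\lceil\Delta/3\rceil$ just after the step. Also $f(\emptyset)\le0$. By Lemma 1 the whole chain has height at most $1+\lceil\Delta_+/3\rceil$. △

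If $\Delta\le0$ and every order needs at least two trucks, this schedule is optimal, since $M_2$ cannot start before time 2.

For $\Delta>0$ we improve Step 3 by treating each tree of $F(X)$ as one vertex. An *expansion* $H'$ of a hypergraph $H$ is obtained as follows. Each vertex $v$ is replaced by a tree $P_v$, whose edges become hyperedges of size two. Each hyperedge $T$ of $H$ is replaced by a set that meets $P_v$ exactly when $v\in T$.

**Lemma 3.** *Let $H'$ be an expansion of $H$.*

*(a) A chain of height $h$ from $\emptyset$ to $R$ in $H$ gives a chain of height at most $h+1$ from $\emptyset$ to $R'=\bigcup_{v\in R}P_v$ in $H'$, and $f_{H'}(R')=f_H(R)$.*

*(b) If $\bar Y$ is the set of vertices $v$ for which $P_v$ meets $Y$, then $f_{H'}(Y)\ge f_H(\bar Y)$.*

**Proof.** For (a), add the trees one at a time, each in a connected order. Only the first vertex of a tree can raise $f$, and a tree has one more vertex than edges. For (b), a nonempty part of a tree has more vertices than edges. Moreover, if the replacement of $T$ lies in $Y$, then $T\subseteq\bar Y$. △

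The next lemma is the main step. It says that in a dense hypergraph $f$ can be brought back to zero without rising far.

**Lemma 4.** *Let a hypergraph have $N\ge1$ vertices and at least $dN$ hyperedges, all of size at most three, where $d\ge24$. Put $b=6N/d$, and let $\Lambda$ be a power of two with $1\le\Lambda\le\log(d/12)$. Then one can find in polynomial time a chain of height at most $5b/\Lambda+4\Lambda$ from $\emptyset$ to a nonempty set with $f\le0$.*

**Proof.** If $N\le2$, take the whole vertex set. Otherwise enlarge every hyperedge to exactly three vertices, which can only increase $f$. Then repeatedly delete a vertex of degree less than $d$, together with its hyperedges. The number of hyperedges stays at least $d$ times the number of vertices. Not all vertices are deleted, as that would remove fewer than $dN$ hyperedges. Since $N$ and $b$ only decrease, we may assume that all hyperedges are triples and all degrees are at least $d$.

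We grow a set $S$ of *seeds*, starting from $\emptyset$, and stop as soon as $Y=\langle S\rangle$ is nonempty and $f(Y)\le0$. By Lemma 1, $Y$ is reached by a chain of height at most $|S|+1$. Until we stop,
$$\rho(Y)\le|Y|<b.\tag{2}$$
The first inequality is clear. For the second, suppose $|Y|\ge b$. Then at least $bd/3=2N$ triples meet $Y$. Those not contained in $Y$ give edges of the forest $F(Y)$, so there are fewer than $N$ of them. Hence $\rho(Y)>N$, and we would have stopped.

Call $S$ *$\ell$-rich* if the trees of $F(\langle S\rangle)$ with at least $\ell$ vertices together cover at least $b$ vertices. The empty set is closed and 1-rich. For $\ell=2,4,\dots,\Lambda$ we enlarge an $(\ell/2)$-rich set $S$ to an $\ell$-rich one.

Choose $p\le\lceil2b/\ell\rceil$ trees of $F(\langle S\rangle)$ covering at least $b$ vertices, and call them *colours*. At least $2N$ triples meet these trees. From each such triple remove one vertex lying in one of the trees, and colour the remaining pair by that tree. The pairs form a multigraph $\Gamma$ with $N$ vertices and at least $2N$ edges.

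At least $N$ edges of $\Gamma$ lie in components that contain a cycle. For each such edge $g$, fix a connected subgraph $\Gamma_g$ that contains $g$ and has exactly $\ell$ edges. If the component of $g$ has fewer than $\ell$ edges, let $\Gamma_g$ be the whole component.

Put $\xi=2^{-\Lambda/\ell}$, and select $t=\min\{p,\lceil\xi p\rceil+\ell\}$ distinct colours uniformly at random. Any given $u\le\ell$ colours are all selected with probability
$$\prod_{i=0}^{u-1}\frac{t-i}{p-i}\ge\xi^\ell=2^{-\Lambda}\ge\frac{12}d.$$
Say that $g$ *survives* if all colours of $\Gamma_g$ are selected. For some selection at least $12N/d=2b$ edges survive. The method of conditional expectations finds one, since all the conditional probabilities are ratios of binomial coefficients.

Add to $S$ one vertex of each selected tree, and let $Y'$ be the new closure. By Lemma 1 it contains all the selected trees. Consider an edge of a selected colour. As $Y'$ is closed, either its triple lies in $Y'$, or it is an edge of $F(Y')$. Since $\Gamma_g$ is connected, there are two possibilities for a surviving edge $g$:

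- the triple of $g$ lies in $Y'$;
- $\Gamma_g$ is a subgraph of the forest $F(Y')$, so it has no cycle and has exactly $\ell$ edges.

Unless we stop, (2) shows that the first possibility holds for fewer than $b$ edges. So more than $b$ edges of $F(Y')$ lie in trees with at least $\ell$ edges, and the new set $S$ is $\ell$-rich.

Once $S$ is $\Lambda$-rich, at most $\lceil b/\Lambda\rceil$ further seeds give $|\langle S\rangle|\ge b$, so we stop. The total number of seeds is at most
$$\sum_{\ell=2,4,\dots,\Lambda}\Bigl(2^{-\Lambda/\ell}\,\frac{2b}\ell+\ell+2\Bigr)+\frac b\Lambda+1\le\frac{2b}\Lambda\sum_{u\ge1}u2^{-u}+\frac b\Lambda+4\Lambda-3=\frac{5b}\Lambda+4\Lambda-3.\quad\triangle$$

For $x\ge1$ put
$$\Psi(x)=1+\frac x{\sqrt n}+\frac{x^2}{n\log(2+n/x)}.$$
Note that $\Psi(x)\le2+2x^2/n$. The second algorithm is described in the proof of the next lemma. We allow an arbitrary starting set, as this is needed in Section 3.

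**Lemma 5.** *There is an absolute constant $c_0$ with the following property. Take an instance of $D_k$ with $k\ge3$, and integers $h$ and $x\ge\max\{1,\Delta-3h\}$. From any set $X$ with $f(X)\le h$ one can find in polynomial time a chain to $V_1$ of height at most $h+c_0\Psi(x)$.*

**Proof.** If $x>n/144$, then $\Psi(x)=\Omega(n)$ and any chain will do. So let $x\le n/144$.

We enlarge $X$ in rounds, each of which begins and ends with $f(X)\le h$. First replace $X$ by $\langle X\rangle$. If $X=V_1$, stop. If $f(X)<h$, add any vertex and end the round.

Otherwise $f(X)=h$. In the notation of Lemma 2 and its proof, $N+q\le x$ and
$$m'-n'=m-n+h=\frac{(k-2)n-(\Delta-3h)}3\ge\frac{n-x}3.$$
The number of sets $T_j\setminus X$ of size three is therefore
$$m'-(n'-N)-q\ge\frac{n-4x}3\ge\frac n6.$$
Contracting the trees of $F(X)$ turns these sets into the hyperedges of a hypergraph $H$ on $N\le x$ vertices. The sets $T_j\setminus X$ of sizes two and three form an expansion $H'$ of $H$, and $f(X\cup Y)\le h+f_{H'}(Y)$ for all $Y\subseteq V_1\setminus X$.

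Apply Lemma 4 to $H$ with $d=n/(6x)\ge24$, so that $b\le36x^2/n$. Take for $\Lambda$ the largest power of two not exceeding
$$\min\{\log(n/(72x)),\ 1+x/\sqrt n\}.$$
Then $5b/\Lambda+4\Lambda=O(\Psi(x))$. Lemma 3(a) gives a chain of height at most $h+O(\Psi(x))$ from $X$ to a larger set with $f\le h$. This ends the round. △

We now construct examples on which this bound is attained. For $K\ge0$, call a hypergraph *$K$-locked* if no chain from $\emptyset$ of height at most $K$ contains a set with $f<0$. A $K$-locked instance with $m>n$ has $w>K$, because $f(V_1)=n-m$.

**Lemma 6.** *A hypergraph is $K$-locked if, for some $s$, it has $f\ge0$ on all sets of size at most $s$ and $f>K$ on all sets of size $s$. Expansions and disjoint unions of $K$-locked hypergraphs are $K$-locked.*

**Proof.** In the first case a chain from $\emptyset$ of height at most $K$ never reaches size $s$.

For an expansion, the map $Y\mapsto\bar Y$ sends a chain to a chain, with repetitions. By Lemma 3(b) it does not increase $f$, so a forbidden chain would map to a forbidden chain.

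For a disjoint union, take a chain from $\emptyset$ of height at most $K$, and consider the first moment at which $f$ is negative in some part. Until then $f$ is nonnegative in every part, and hence at most $K$ in every part. So that part is not $K$-locked, a contradiction. △

To make an expansion that belongs to $D_k$, we use paths as the trees $P_v$. A vertex lying on $i\le2$ path edges has $k-i$ *slots* for its other successors. A path with $t$ vertices has $(k-2)t+2$ slots. We always list slots so that those of one vertex are consecutive.

**Lemma 7.** *Fix $k\ge3$. There is $c_1>0$ such that the following holds for all large $n$. Let $N$ and $K$ be positive integers with*
$$N\le n/2,\qquad N\equiv(k+1)n\pmod3,\qquad K\le\frac{c_1N^2}{n\log(n/N)}.$$
*Then a randomized polynomial algorithm produces, with probability at least $3/4$, a $K$-locked instance of $D_k$ with $|V_1|=n$ and $\Delta=N$.*

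**Proof.** Divide $V_1$ into $N$ paths, each with at most $2n/N$ vertices. The number of slots is $(k-2)n+2N=3L$, where $L\ge n/3$ is an integer. Cut the list of slots into three blocks of length $L$. Match the first block to each of the other two by independent uniformly random bijections, and make the resulting $L$ triples hyperedges. Then $m=n-N+L$, so $(k+1)n-3m=N$.

At most two vertices have slots in different blocks. So the probability that some triple uses a vertex twice is at most $2k^2/L$. If none does, the instance belongs to $D_k$ and is an expansion of the hypergraph $H$ obtained by contracting the paths. We check that $H$ satisfies the first condition of Lemma 6.

Any $s$ paths have at most $a=2ksn/N$ slots. For $j\ge s/2$, the probability that they contain at least $j$ triples is at most
$$\Bigl(\frac{ea}j\Bigr)^j\Bigl(\frac aL\Bigr)^{2j}\le\theta_s^{\,j},\qquad\text{where }\theta_s=\frac{\gamma s^2n}{N^3},\quad\gamma=400k^3.$$
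Put $\sigma=N^2/(32e\gamma n)$. For an integer $u$ with $0\le u\le s/2$, the probability that some set of size $s$ has $f_H\le u$ is at most
$$\Bigl(\frac{eN}s\Bigr)^s\theta_s^{\,s-u}=\Bigl(\frac s{32\sigma}\Bigr)^s\theta_s^{-u}.\tag{3}$$

Let $\beta=1+\log((32e)^2\gamma)$ and $c_1=1/(32e\gamma\beta)$. The assumption on $K$ becomes $K\beta\log(n/N)\le\sigma$. Hence $s_0=\lceil\sigma\rceil$ satisfies $2K\le s_0\le2\sigma$. With $u=0$, the sum of (3) over $1\le s\le s_0$ is at most $1/15$. Next,
$$\theta_{s_0}^{-1}\le(32e)^2\gamma\,\frac nN\le\Bigl(\frac nN\Bigr)^\beta,$$
so $\theta_{s_0}^{-K}\le2^{s_0}$. With $s=s_0$ and $u=K$, the bound (3) is therefore at most $8^{-s_0}\le1/64$. For large $n$ the three failure probabilities add up to less than $1/4$. △

**Theorem 2.** *Let $k\ge3$.*

*(a) For every instance of $D_k$ with $\Delta\ge1$, a schedule with $C_{\max}\le m+1+c_0\Psi(\Delta)$ can be found in polynomial time.*

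*(b) Let $k$ be fixed, $n$ sufficiently large, and $m$ such that $\sqrt n\log n\le\Delta\le n/2$. The maximum of $C^*_{\max}-m$ over the instances of $D_k$ with these $n$ and $m$ is*
$$\Theta\Bigl(\frac{\Delta^2}{n\log(n/\Delta)}\Bigr),$$
*where the constants depend only on $k$.*

**Proof.** Part (a) is Lemma 5 with $X=\emptyset$, $h=0$ and $x=\Delta$. In the range of (b) we have $1\le\Delta/\sqrt n\le\Delta^2/(n\log n)$, so (a) gives the upper bound.

For the lower bound, apply Lemma 7 with $N=\Delta$ and the largest permitted $K$. Such a $K$ exists for large $n$, since $\Delta^2/(n\log(n/\Delta))\ge\log n$. The resulting instance has $m>n$, so $w>K$, and (1) applies. △

The worst-case idle time remains linear all the way down to $m=n$. Indeed, replacing two disjoint hyperedges by their union preserves $D_k$, lowers $m$ by one and does not decrease $f$. Two disjoint hyperedges exist as long as $\binom m2>n\binom k2$.

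## 3. A polynomially solvable case

Fix an integer $K$. Call a chain *admissible* if its height is at most $K$, and call a set *good* if an admissible chain leads from it to $V_1$. We search for such a chain from $\emptyset$. The search becomes more expensive as $f$ falls further below $K$, and Lemma 5 will allow us to stop it early.

The function $f$ is submodular:
$$f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y).$$
Minimizing $f(Z)$ subject to $X\subseteq Z\subseteq Y$ is a maximum closure problem, in which a hyperedge earns one unit and requires its vertices at one unit each. It is solved by one minimum cut computation [10].

*Procedure $Desc(X)$*, for a set with $f(X)\le K$. Put $h=f(X)$. While $X\ne V_1$ and $f(X)=h$, perform both steps.

*Step 1.* Try each $v\notin X$ with $f(X\cup\{v\})\le K$ until a set $Y$ is found. If $f(X\cup\{v\})\le h$, take $Y=X\cup\{v\}$. Otherwise call $Desc(X\cup\{v\})$, and take for $Y$ the set it returns, if any. If no $v$ gives a set $Y$, stop and report failure.

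*Step 2.* If $Y=V_1$, replace $X$ by $V_1$. Otherwise replace $X$ by a set $Z$ minimizing $f$ subject to $X\subseteq Z\subseteq Y$. Choose $Z=Y$ if $Y$ is a minimizer.

When the loop ends, return $X$.

The following lemma is a form of the commitment principle of [8, 9].

**Lemma 8.** *If $Desc(X)$ reports failure, then $X$ is not good. Otherwise it yields an admissible chain from $X$ to the returned set $X'$, which is good if and only if $X$ is. Either $X'=V_1$ or $f(X')<f(X)$. The running time is $(n+m)^{O(K-f(X)+1)}$.*

**Proof.** We use induction on $K-h$. Recursive calls are made only on sets with $f=h+1\le K$. If Step 1 finds no $Y$, then no set $X\cup\{v\}$ is good, so $X$ is not good. Otherwise we have an admissible chain $(Y_i)$ from $X$ to $Y\ne X$, and either $Y=V_1$ or $f(Y)\le h$. In the first case $X$ is good and we are done.

In the second case the set $Z$ of Step 2 satisfies $Z\ne X$ and $f(Z)\le h$. By submodularity and the choice of $Z$,
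$$f(Y_i\cap Z)\le f(Y_i)+f(Z)-f(Y_i\cup Z)\le f(Y_i).$$
So the sets $Y_i\cap Z$, with repetitions removed, form an admissible chain from $X$ to $Z$. In particular, $X$ is good if $Z$ is. Conversely, let $(X_i)$ be an admissible chain from $X$ to $V_1$. Then
$$f(X_i\cup Z)\le f(X_i)+f(Z)-f(X_i\cap Z)\le f(X_i),$$
so $Z$ is good.

Each pass of the loop enlarges $X$. Thus one call makes at most $n^2$ direct recursive calls, and the recursion has depth at most $K-h$. △

**Theorem 3.** *For $k\ge3$, an optimal schedule for an instance of $D_k$ can be found in time $(n+m)^{O(1+\Delta_+^2/n)}$. In particular, for every constant $c$ the problem is polynomially solvable on the instances of $D_k$ with*
$$m\ge\frac{k+1}3\,n-c\sqrt n.$$

**Proof.** Put $U=2+\lceil4c_0+8c_0\Delta_+^2/n\rceil$. If $n<72c_0U$, examine all $n!\le n^{72c_0U}$ sequences on $M_1$. Otherwise $x=\Delta_++3U$ satisfies
$$c_0\Psi(x)\le2c_0+\frac{4c_0\Delta_+^2}n+\frac{36c_0U^2}n\le\frac{U-2}2+\frac U2=U-1.$$
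We use Lemma 5 twice with this $x$. With $h=0$ it gives $w<U$. With $h=-U$ it gives a chain of height at most $-1$ from any set with $f\le-U$ to $V_1$.

For $K=-1,0,\dots,U-1$ we test whether $w\le K$. If $f(\emptyset)>K$, the answer is no. Otherwise start from $\emptyset$ and apply $Desc$ repeatedly, as long as the current set differs from $V_1$ and has $f>-U$. By Lemma 8, a failure means that $w>K$. If there is no failure, we obtain an admissible chain from $\emptyset$ to $V_1$, completed by Lemma 5 if necessary.

Each test applies $Desc$ at most $n$ times, always with $K-f(X)<2U$. By (1), the first successful test gives an optimal schedule. △

## 4. Hard cases

We reduce from the problem of deciding whether a graph $Q$ on $\nu$ vertices has a clique of size $r\ge2$. Put $K=r(r+1)^2$. Isolated vertices may be added to $Q$, so we assume that $\nu\ge K$ and that $\nu$ exceeds any required constant. Throughout this section $k\ge3$ is fixed.

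A hypergraph $H$ is turned into an instance $G(H)$ of $D_k$ as follows.

1. Add $k$ hyperedges equal to the whole vertex set. This changes $f$ only on that set.
2. Replace each vertex $v$ by the shortest path with at least $\deg v+k$ slots, where $\deg v$ is its degree in $H$. The path has at most $\deg v+2k$ slots.
3. Give the first $\deg v$ slots to the original hyperedges containing $v$, one each. Deal the remaining slots cyclically to the $k$ added hyperedges.

No vertex receives the same successor twice. So $G(H)$ belongs to $D_k$, and it is an expansion of $H$ with the added hyperedges.

**Lemma 9.** *One can construct in polynomial time an instance $G_Q$ of $D_k$ with $|V_1|=O(\nu^3)$ and $f(V_1)\le-\nu^2$, having the following property. If $Q$ has an $r$-clique, then $w(G_Q)\le K$. Otherwise $G_Q$ is $K$-locked.*

**Proof.** Form a hypergraph $H$ with a group of $2r^2$ vertices for each vertex of $Q$. For every two groups, take their union as a hyperedge $2r+2$ times if the two vertices of $Q$ are adjacent, and $2r$ times otherwise. Let $G_Q=G(H)$. It has $O(r^3\nu^2)=O(\nu^3)$ vertices. Since $\nu\ge K\ge4r+2$,
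$$f(V_1)\le2r^2\nu-r\nu(\nu-1)\le-\nu^2.$$

Suppose that a set $X$ contains exactly $j$ complete groups, and that these span $\eta$ edges of $Q$. Then
$$f_H(X)=|X|-rj(j-1)-2\eta.$$
Put $g(j)=2r^2(j+1)-1-(r+1)j(j-1)$. Then $g(0)<g(1)<\dots<g(r)=K-1$.

If $Q$ has an $r$-clique, add the groups one at a time, starting with the clique. While exactly $j\le r$ groups are complete, the largest value of $f_H$ is $g(j)$. For $j\ge r$, completing one more group adds $2r^2$ vertices and at least $2rj\ge2r^2$ hyperedges, so this largest value does not grow further. The chain has height $K-1$, and Lemma 3(a) gives $w(G_Q)\le K$.

Suppose that $Q$ has no $r$-clique. Just before a chain completes its $(r+1)$st group, it has $f_H\ge g(r)+2>K$. So a chain from $\emptyset$ of height at most $K$ contains only sets with $j\le r$ complete groups. On these,
$$f_H\ge2r^2j-(r+1)j(j-1)\ge0.$$
Such a chain never completes the added hyperedges. By Lemma 6, $G_Q$ is $K$-locked. △

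**Theorem 4.** *Fix $k\ge3$ and $\varepsilon>0$.*

*(a) The problem is NP-hard on the instances of $D_k$ with $\Delta\le\varepsilon n$.*

*(b) It has no polynomial algorithm on the instances of $D_k$ with $\Delta\le n^{1/2+\varepsilon}$, unless NP $\subseteq$ BPP.*

*(c) It has no polynomial algorithm on the instances of $D_k$ with $\Delta\le\sqrt n\,(\log n)^{1/2+\varepsilon}$, unless the $r$-clique problem has a bounded-error randomized algorithm with running time $\varphi(r)\nu^{O(1)}$ for some computable $\varphi$.*

**Proof.** Let $G'$ be a $K$-locked instance of $D_k$ with more operations on $M_2$ than on $M_1$, and with $w(G')\le\nu^2$. Let $G$ be the disjoint union of $G_Q$ and $G'$.

If $Q$ has an $r$-clique, we process $G_Q$ first. This lowers $f$ to at most $-\nu^2$, so $w(G)\le K$. Otherwise $G$ is $K$-locked and has $m>n$, so $w(G)>K$. By (1), $Q$ has an $r$-clique exactly when $C^*_{\max}(G)\le m+K+1$. Also,
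$$\Delta(G)\le\Delta(G')+O(\nu^3).$$
It remains to choose $G'$.

(a) We use the standard greedy construction of hypergraphs of large girth. Fix an integer $d\ge6$ with $2k(2k+1)/d\le\varepsilon/2$. Let $t$ be the least integer with $(11/7)^t>8K$. Put $N=4(2d+1)^t$, which is polynomial in $K$ and exceeds $4K$.

Start with $N$ isolated vertices. While there are three vertices of degree less than $d$ at pairwise distance greater than $t$, add them as a triple. Here vertices sharing a triple are at distance one. At the end, the vertices of degree less than $d$ lie in at most two balls of radius $t$, so there are at most $N/2$ of them. The resulting hypergraph $H_0$ has $L\ge dN/6$ triples, and its incidence graph has girth greater than $2t$.

By the theorem of Alon, Hoory and Linial [11], a graph of average degree $\delta\ge2$ and girth greater than $2t$ has at least $(\delta-1)^t$ vertices. Suppose that a set $X$ with $1\le|X|\le4K$ contains $\lceil3|X|/4\rceil$ triples. The incidence graph of $X$ and these triples has at most $8K$ vertices and average degree at least $18/7$, contradicting the choice of $t$. Hence $f(X)>|X|/4$ whenever $1\le|X|\le4K$. By Lemma 6, $G_0=G(H_0)$ is $K$-locked.

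Let $G_0$ have $n_0$ and $m_0$ operations on the two machines. Then $m_0=n_0-N+L+k>n_0$. Counting slots gives
$$(k-2)n_0+2N\le3L+2kN,\qquad kn_0\ge3L\ge dN/2.$$
Therefore $\Delta(G_0)\le(2k+1)N\le\varepsilon n_0/2$.

Pad $Q$ so that $\nu\ge n_0$, and let $G'$ consist of $\nu^4$ disjoint copies of $G_0$. It is $K$-locked by Lemma 6. Processing the copies in turn shows that $w(G')\le n_0\le\nu^2$. Finally, $\Delta(G)\le\varepsilon n/2+O(\nu^3)\le\varepsilon n$.

(b) Fix an integer $a\ge\max\{6,1/\varepsilon\}$ and put $n'=\nu^a$. Take $G'$ from Lemma 7, with $n'$ vertices and
$$\Delta(G')=\Theta\bigl(\sqrt{Kn'\log n'}\bigr),$$
where the constant is large enough for the lemma to apply. The construction succeeds with probability at least $3/4$. In that case Lemma 5 gives $w(G')=O(K\log\nu)\le\nu^2$. Since $\nu^3\le\sqrt n$,
$$\Delta(G)\le O\bigl(\sqrt{Kn\log n}\bigr).\tag{4}$$
As $K\le\nu\le n^\varepsilon$, this is at most $n^{1/2+\varepsilon}$. A polynomial algorithm for such instances would put the clique problem in BPP.

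(c) First pad $Q$ so that $(\log\nu)^\varepsilon\ge K$. The number of added vertices is bounded by a computable function of $r$. Then use the construction of (b). By (4), $\Delta(G)\le\sqrt n\,(\log n)^{1/2+\varepsilon}$. △

Two narrow ranges remain open. We do not know the complexity between $\Delta=O(\sqrt n)$ and the bound in Theorem 4(c), or the exact order of the worst-case idle time for $\sqrt n\ll\Delta\ll\sqrt n\log n$.

## References

1. F. Chen, C.-Y. Lee. Minimizing the makespan in a two-machine cross-docking flow shop problem. *European J. Oper. Res.* 193 (2009).
2. D. Prot, C. Rapine. Approximations for the two-machine cross-docking flow shop problem. *Discrete Appl. Math.* 161 (2013).
3. A. Rafiey, J. Kinne, J. Maňuch, A. Rafiey. Ordering with precedence constraints and budget minimization. arXiv:1507.04885.
4. M. Gottschau, F. Happach, M. Kaiser, C. Waldmann. Budget minimization with precedence constraints. arXiv:1905.13740.
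5. A. A. Romanova. A study of a two-machine scheduling problem with a partial order on the operations (in Russian). arXiv:1412.4858.
6. N. Alon, U. Feige. On the power of two, three and four probes. *Proc. SODA*, 2009.
7. U. Feige, M. Krivelevich, D. Reichman. Contagious sets in random graphs. arXiv:1602.01751.
8. H. Tamaki. A polynomial time algorithm for bounded directed pathwidth. *Proc. WG*, 2011.
9. H. Nagamochi. Linear layouts in submodular systems. Technical Report 2012-004, Kyoto University, 2012.
10. J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Sci.* 22 (1976).
11. N. Alon, S. Hoory, N. Linial. The Moore bound for irregular graphs. *Graphs Combin.* 18 (2002).
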